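# Before the Parametric Rate: A Cascade of Exponents for Non-Normal Koopman Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed Koopman realisation with simple spectrum can be identified from $M$ samples at rate $M^{-1/2}$, yet the exponents measured on transformers are often shallower. We determine what happens before this rate sets in, for a family of random non-normal $N\times N$ realisations that includes the complex Ginibre ensemble. The worst matched eigenvalue error passes through an infinite sequence of power laws in $M$, with exponents
$$\ldots,\ -\tfrac5{22},\ -\tfrac27,\ -\tfrac38,\ -\tfrac12,\qquad\text{in general }-\frac{j}{j^2-j+2}.$$
We locate every transition and determine the error up to constant factors. The split-half distance obeys the same law, and for Ginibre realisations no estimator does better. The amount of non-normality moves the transitions but leaves the exponents unchanged. Each exponent is produced by a rare, nearly defective cluster of $j$ eigenvalues.

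## 1 Introduction

Koopman spectral analysis summarises a transformer layer by the eigenvalues of a fitted linear map. Dhor and Chen [1] lift the residual stream through a dictionary of $N$ observables and estimate the realisation $A$ by extended dynamic mode decomposition with control (EDMDc). They bound the optimal-matching distance
$$d(\hat A,A)=\min_{\pi\in S_N}\max_k|\lambda_k(\hat A)-\lambda_{\pi(k)}(A)|$$
at rate $M^{-1/2}$. Their experiments usually show slower decay. On GPT-2 small, the log–log slope of the distance between two independent fits moves from $-0.504$ at $N=8$ to $-0.239$ at $N=128$. They attribute the shortfall to a pre-asymptotic regime.

We ask: *does that regime have a law of its own?* For typical non-normal realisations it does. Table 1 gives the answer when $A$ has independent complex Gaussian entries of variance $1/N$ and the noise has unit variance.

| Cluster size $j$ | Sample size | Order of $d(\hat A,A)$ |
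|---|---|---|
| 2 | $N^3\le M$ | $N^{3/4}M^{-1/2}$ |
| 3 | $N^{13/5}\le M\le N^3$ | $N^{3/8}M^{-3/8}$ |
| 4 | $N^{22/9}\le M\le N^{13/5}$ | $N^{1/7}M^{-2/7}$ |
| 5 | $N^{33/14}\le M\le N^{22/9}$ | $M^{-5/22}$ |

*Table 1. The first four windows. The remaining ones accumulate at $M=N^2$.*

**Contributions.**

- We find the order of the EDMDc error and of the split-half distance in every window, with no logarithmic loss (Theorem 4.1).
- We prove that, for Ginibre realisations, every estimator incurs this error with high probability (Theorem 5.1).
- We show that the mean matched error keeps an $M^{-1/2}$ bound throughout, and that normal realisations have no cascade (Propositions 6.2 and 6.3).

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 proves the main theorem and Section 5 its optimality. Sections 6 and 7 give implications and limitations.

## 2 Background and Related Work

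Finite-data theory for EDMD gives Monte Carlo rates for the fitted matrix [1, 3]. In [1] these are transferred to eigenvalues through the Bauer–Fike inequality [2]. In the setting of Table 1, that inequality cannot give less than order $N/\sqrt M$, because typical eigenvalue condition numbers have order $\sqrt N$. This exceeds the true error by a factor of at least order $N^{1/4}$.

The closest statistical work is Wormell's sampling pseudospectrum [4]. For a fixed matrix, it bounds the probability that sampling changes the eigenvalue count inside a contour. For isotropic noise its indicator is governed by the Frobenius norm of the resolvent, and our upper bound uses the same principle. We determine how small such contours can be around all eigenvalues at once, and show that the eigenvalues really move that far.

The closest random matrix work is that of Bourgade and Dubach [7], which builds on Chalker and Mehlig [6]; see also [8, 9]. They find the law of Ginibre eigenvalue condition numbers, bound the largest in the bulk by $N^{3/4+o(1)}$, and compute the mean-square displacement of one eigenvalue under matrix diffusion. First-order perturbation theory then suggests the first row of Table 1. That row ends when the error reaches the smallest eigenvalue gap, $N^{-3/4}$ [10]. Later work on the dynamics treats linear statistics [11] and the spectral radius [12]. To our knowledge the remaining rows are new. They also differ from the classical rate $M^{-1/(2k)}$ associated with a fixed Jordan block of size $k$ [5].

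Two techniques are borrowed. Lemma 4.4 adapts the product formula of [7, Theorem 2.2], which is combined there with Kostlan's theorem, as it is here. Lemma 4.3 expands a determinant in orthogonal minors, as in [13].

## 3 Problem Formulation

### 3.1 Typical realisations

A standard complex Gaussian has density $\pi^{-1}e^{-|z|^2}$. A *Ginibre matrix*, denoted $G$, has $N\times N$ independent such entries.

**Definition 3.1 (Gaussian Schur ensemble).** Let $z=(z_1,\dots,z_N)$ be the eigenvalues of a Ginibre matrix, in uniformly random order. Let $T$ be strictly upper triangular with independent standard complex Gaussian entries, and let $U$ be Haar unitary, all independent. For $\theta\ge0$ put
$$X=U(\operatorname{diag}z+\theta T)U^*,\qquad A=N^{-1/2}X .$$

At $\theta=1$ this is the Schur decomposition of a Ginibre matrix [14, §6.3]. At $\theta=0$ the matrix is normal. Thus $\theta$ tunes non-normality while the spectrum stays fixed.

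### 3.2 Assumptions

We use the complex version of the observation model in [1, §7.1].

**Assumption 1 (Observations).** We observe $y_i=A\Psi(x_i)+Bu_i+e_i$ for $i\le M$. The lifted states $\Psi(x_i)$, the controls $u_i$ and the matrix $B$ are deterministic. The vectors $e_i/\sigma$ are standard complex Gaussian, independent of each other and of $(z,T,U)$.

**Assumption 2 (Excitation).** The matrix $Z$ with columns $(\Psi(x_i),u_i)$ satisfies $L^{-2}I\preceq ZZ^*/M\preceq L^2I$.

The EDMDc estimator is $[\hat A,\hat B]=[y_1,\dots,y_M]Z^*(ZZ^*)^{-1}$. The rows of its error are independent centred Gaussians with covariance $\sigma^2(ZZ^*)^{-1}$. Hence
$$\sqrt N\hat A=X+tGS,\qquad t=\sigma\sqrt{N/M},\qquad L^{-1}I\preceq S\preceq LI, \tag{1}$$
where $G$ is independent of $(z,T,U)$ and $S^2$ is the leading $N\times N$ block of $(ZZ^*/M)^{-1}$.

### 3.3 Standard facts

**(F1)** The points $z_k$ form a determinantal process [14], with correlation functions $\varrho_j=\det[\mathsf K_N(w_a,w_b)]_{a,b\le j}$ and projection kernel
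$$\mathsf K_N(v,w)=\pi^{-1}e^{-(|v|^2+|w|^2)/2}\sum_{k<N}(v\bar w)^k/k!.$$
We have $\mathsf K_N(w,w)\le1/\pi$. A Poisson tail bound gives $|\mathsf K_N-\mathsf K_\infty|\le e^{-cN}$ when $|v|,|w|\le\frac34\sqrt N$. The process with kernel $\mathsf K_\infty$ is translation invariant. For any determinantal process with Hermitian kernel, $\varrho_{a+b}\le\varrho_a\varrho_b$ by Fischer's inequality. Consequently $\operatorname{Var}\sum f(z_k)\le\int f^2\varrho_1$ for $f\ge0$.

**(F2)** Conditioned on containing $w_1,\dots,w_j$, the remaining points have the *reduced Palm law*. It is determinantal, and its kernel projects onto the functions in the range of $\mathsf K_N$ that vanish at $w_1,\dots,w_j$ [15]. This kernel is $\mathsf K_N$ minus a rank-$j$ projection.

**(F3)** Determinantal processes whose projection kernels have nested ranges can be coupled so that one contains the other [16; 17, §3.7]. Under the reduced Palm law of $\mathsf K_\infty$ at $0$, the squared moduli are distributed as independent variables $\gamma_2,\gamma_3,\dots$, with $\gamma_k\sim\mathrm{Gamma}(k,1)$ [18; 14, §4.7; 16]. Combining these statements with (F2) and translation invariance gives
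$$\mathbb E\sum_{i}F\big(\{|z_k-z_i|\}_{k\ne i}\big)\le N\,\mathbb E F\big(\{\sqrt{\gamma_k}\}_{k\ge2}\big) \tag{2}$$
for every $F\ge0$ that does not decrease when points are added.

**(F4)** A homogeneous multilinear polynomial $Q$ of degree $k$ in independent centred Gaussians satisfies $\|Q\|_p\le p^{k/2}\|Q\|_2$ for $p\ge2$ [19, Theorem 5.10]. Here $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

## 4 The Spectral Error Follows a Cascade of Power Laws

### 4.1 Statement

Define
$$M_*=\sigma^2N^{1+\theta^2},\qquad q_j=j^2-j+2,\qquad
\mathfrak r=N^{-1/2}\min_{j\ge2}\Big[N\Big(\frac{M_*}{M}\Big)^{j}\Big]^{1/q_j}.$$

**Theorem 4.1 (The cascade).** Fix $\theta>0$, $L\ge1$, $b_0>0$ and $\delta\in(0,1)$. There are $C$ and $N_0$, depending only on these, with the following property. Under Assumptions 1 and 2, for all $N\ge N_0$, $\sigma>0$ and $M\ge M_*N^{b_0}$, each statement below holds with probability at least $1-\delta$.

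1. *(Estimation error.)* $\ C^{-1}\mathfrak r\le d(\hat A,A)\le C\,\mathfrak r$.
2. *(Split-half distance.)* If $\hat A^{(1)},\hat A^{(2)}$ are fitted on two samples of size $M$ with independent noise, then $C^{-1}\mathfrak r\le d(\hat A^{(1)},\hat A^{(2)})\le C\,\mathfrak r$.

To locate the minimum, write $M/M_*=N^b$. The $j$-th term is $N^{(1-jb)/q_j}$. It is at most the next term exactly when
$$b\ge b_j:=\frac{2j}{j^2+j-2}.$$
The $b_j$ decrease to $0$. With $b_1=\infty$, the minimum is therefore attained at $j$ throughout **window $j$**, defined by $b_j\le b\le b_{j-1}$. There $\mathfrak r$ is proportional to $M^{-j/q_j}$.

We work on the scale of $X$. Put
$$\epsilon=tN^{\theta^2/2}=N^{-b/2},\qquad r=(N\epsilon^{2j})^{1/q_j}=\sqrt N\,\mathfrak r,\qquad \rho=\epsilon\, r^{1-j}.$$
The two inequalities defining window $j$ say that $r\le\rho\le1$. Moreover,
$$Nr^{j^2-j-2}\rho^{2j}=1,\qquad Nr^{j^2+j-2}\le1,\qquad r^j\le\epsilon\le r. \tag{3}$$
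In particular $r$, $\epsilon$ and $t$ tend to $0$ uniformly over the window as $N\to\infty$.

Call a random matrix $E$ *admissible* if it is independent of $(z,T,U)$ and has the law of $GS$ for a deterministic $S$ with $\|S\|\le L$. We prove the following form of the theorem.

**Theorem 4.2 (Two perturbations).** Fix $\theta>0$, $L\ge 1$, $j\ge2$ and $\delta\in(0,1)$. Let $E_1,E_2$ be admissible and jointly independent of $(z,T,U)$. Suppose $E_1-E_2$ has the law of $GS$ with $\|S^{-1}\|\le L$. There are $C,N_0$, depending only on $\theta,L,j,\delta$, such that for $N\ge N_0$ and $t$ in window $j$,
$$\mathbb P\big(C^{-1}r\le d(X+tE_1,X+tE_2)\le Cr\big)\ge1-\delta.$$

### 4.2 Proof strategy

The following picture guides the proof. Noise can carry an eigenvalue through a point $w$ when the product of the distances from $w$ to the nearby eigenvalues is below $\epsilon$. Suppose $j-1$ eigenvalues lie in a disc of radius $r$ and one more lies at distance $\rho$. They can then move by $r$ if $r^{j-1}\rho=\epsilon$. Level repulsion makes the expected number of such clusters about $Nr^{j^2-j-2}\rho^{2j}$. Setting this equal to one gives (3).

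Step 1 proves two Gaussian estimates. Step 2 encloses every eigenvalue in a circle that the perturbation cannot make it cross. Step 3 finds a cluster, and Step 4 shows that it moves.

### 4.3 Step 1: determinants and resolvents

For admissible $E$ and $w$ outside the spectrum of $X$, write
$$R(w)=(w-X)^{-1},\qquad \eta(w)=tL\|R(w)\|_F,\qquad D(w)=\frac{\det(w-X-tE)}{\det(w-X)}.$$

**Lemma 4.3 (Perturbation determinant).** Condition on $X$ and fix $w$. If $p\ge2$ and $\sqrt p\,\eta\le\frac12$, then $\|D-1\|_p\le2\sqrt p\,\eta$. If $\eta\le\frac12$, then $\|D-1+t\operatorname{tr}(RE)\|_2\le2\eta^2$.

*Proof.* We have $D=\det(I-tSRG)$. Let $s_1,\dots,s_N$ be the singular values of $tSR$, so that $\sum s_i^2\le\eta^2$. The singular value decomposition gives $D=\det(I-\operatorname{diag}(s)G')$, where $G'$ is a two-sided unitary rotation of $G$ and hence Ginibre. The part of $D$ of degree $k$ is
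$$Q_k=(-1)^k\sum_{|I|=k}\Big(\prod_{i\in I}s_i\Big)\det G'_{I,I},$$
and $Q_1=-t\operatorname{tr}(RE)$. Distinct principal minors are orthogonal, and those of order $k$ have second moment $k!$. Thus $\|Q_k\|_2^2\le(\sum s_i^2)^k\le\eta^{2k}$. Apply (F4) and sum the geometric series. ∎

**Lemma 4.4 (Product formula).** Let $g$ be an independent standard complex Gaussian vector. Given $z$, for every $w$ outside the spectrum,
$$1+\theta^2\|R(w)g\|^2\overset{\mathrm{law}}=\prod_{k=1}^N\Big(1+\frac{\theta^2\xi_k}{|w-z_k|^2}\Big),$$
where the $\xi_k$ are independent exponential variables of mean one.

*Proof.* We may take $U=I$. The vector $v=\theta R(w)g$ solves
$$(w-z_k)v_k=\theta\Big(g_k+\sum_{l>k}T_{kl}v_l\Big).$$
Put $V_k=1+\sum_{l\ge k}|v_l|^2$. Given the rows of $g$ and $T$ below row $k$, the bracket is a centred complex Gaussian of variance $V_{k+1}$. So $V_k=V_{k+1}(1+\theta^2\xi_k/|w-z_k|^2)$, with $\xi_k$ exponential and independent of those rows. Iterate from $V_{N+1}=1$. ∎

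### 4.4 Step 2: enclosing every eigenvalue

Fix an integer $n\ge2$ and a scale $\ell\in(0,1]$. Call an index $i$ *crowded* if at least $n$ other eigenvalues lie within $4\ell$ of $z_i$.

If $i$ is not crowded, split $(\ell,2\ell)$ into $n$ equal open intervals. At least one contains none of the distances $|z_k-z_i|$. Let $\Gamma_i(\ell)$ be the circle about $z_i$ whose radius is the midpoint of the first such interval. This circle depends only on $z$ and stays at least $\ell/(2n)$ from the spectrum.

Call $i$ *$(\ell,x)$-shielded* if it is not crowded and both $\eta\le x$ and $|D-1|\le x$ hold on $\Gamma_i(\ell)$.

**Lemma 4.5 (Shields give a matching).** If each $i$ is $(\ell_i,\frac12)$-shielded, then the eigenvalues of $X+tE$ can be labelled so that $|z_i'-z_i|<2\ell_i$ for all $i$.

*Proof.* For $s\in[0,1]$, the monic polynomial $\det(w-X)\,[1+s(D(w)-1)]$ has no zero on any $\Gamma_i(\ell_i)$. Its roots can be chosen as continuous functions of $s$ [20, Theorem II.5.2]. The root starting at $z_i$ stays inside $\Gamma_i(\ell_i)$. ∎

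**Proposition 4.6 (Few indices are unshielded).** For $\theta>0$, integers $j,n\ge2$, $N\ge16$, $t>0$ and $\ell,x\in(0,1]$,
$$\mathbb E\,\#\{i:\ i\text{ is not }(\ell,x)\text{-shielded}\}\le CN\Big[(\epsilon/x)^{2j}\ell^{-q_j}+\ell^{n(n+3)}\Big],$$
where $C$ depends only on $\theta,L,j,n$.

*Proof.* **Crowded indices.** We have $\mathbb P(\gamma_k\le y)\le y^k/k!$. By (2), the expected number of crowded indices is at most
$$N\sum_{2\le k_1<\dots<k_n}\ \prod_{a=1}^n\frac{(16\ell^2)^{k_a}}{k_a!}\le CN\ell^{n(n+3)}. \tag{4}$$

**Conditioning on the spectrum.** Let $i$ be uncrowded. Put $p=2j+1$ and $h=\ell/(8n)$. Let $\mathcal N_1$ and $\mathcal N_2$ be the $h$- and $2h$-neighbourhoods of $\Gamma_i(\ell)$. On $\mathcal N_2$,
$$|w-z_k|\ge m(|z_k-z_i|),\qquad m(s):=\max\{\ell/(4n),\,s-2\ell\}.$$
Define $\omega(s)=\|(1+\theta^2\xi_1/m(s)^2)^{1/2}\|_p$. This function is non-increasing and at least $1$. Since $m(s)\ge\max\{\ell,s\}/(16n)$, and by Taylor expansion for $s\ge4$,
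$$\omega(s)\le C\Big(1+\frac1{\max\{\ell,s\}}\Big),\qquad
\omega(s)\le1+\frac{\theta^2}{2s^2}+\frac C{s^3}\quad(s\ge4). \tag{5}$$
Let $\tilde\omega$ equal $\omega$ on $[0,\sqrt N]$ and $1$ beyond, and set
$$\Omega_i=t\,\omega(0)\prod_{k\ne i}\tilde\omega(|z_k-z_i|).$$
Jensen's inequality gives $\|R\|_F^p\le\mathbb E_g\|Rg\|^p$. Also $\omega(\sqrt N)^N\le C$ by (5). Lemma 4.4 therefore gives $\mathbb E[\eta(w)^p\mid z]\le C\Omega_i^p$ on $\mathcal N_2$.

The functions $\eta^p$ and $|D-1|^p$ are subharmonic off the spectrum, and $\mathcal N_2$ has area at most $Ch^2$. Put $\bar\eta=\sup_{\mathcal N_1}\eta$. The sub-mean inequality on discs of radius $h$ gives $\mathbb E[\bar\eta^p\mid z]\le C\Omega_i^p$. With Lemma 4.3 it also gives
$$\mathbb E\Big[\sup_{\Gamma_i(\ell)}|D-1|^p\ \Big|\ z,X\Big]\le C\bar\eta^p\qquad\text{when }\sqrt p\,\bar\eta\le\tfrac12. \tag{6}$$
Apply Markov's inequality to $\bar\eta$ at level $x/(2\sqrt p)$, and then to (6) at level $x$. This yields
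$$\mathbb P(i\text{ is not shielded}\mid z)\le C\min\{1,\Omega_i/x\}^p .$$

**Averaging over the spectrum.** Put $W_k=\tilde\omega(\sqrt{\gamma_k})$. By (2),
$$\mathbb E\sum_i\min\{1,\Omega_i/x\}^p\le N\,\mathbb E\min\Big\{1,\frac{t\,\omega(0)}x\prod_{k\ge2}W_k\Big\}^p. \tag{7}$$
By (5), $\mathbb P(W_j>y)\le Cy^{-2j}$ for all $y>0$. Since $p>2j$, for every $a>0$,
$$\mathbb E\min\{1,aW_j\}^p=\int_0^1ps^{p-1}\,\mathbb P(aW_j>s)\,ds\le Ca^{2j}.$$
Integrating out $W_j$ first, we bound (7) by
$$CN(t/x)^{2j}\,\omega(0)^{2j}\prod_{k\ge2,\,k\ne j}\mathbb EW_k^{2j}.$$

We have $\omega(0)^{2j}\le C\ell^{-2j}$. For $2\le k<j$,
$$\mathbb EW_k^{2j}\le C+C\int_0^1\max\{\ell^2,y\}^{-j}y^{k-1}dy\le C\ell^{-2(j-k)}.$$
The powers of $1/\ell$ add up to $2j+(j-1)(j-2)=q_j$.

The densities of the $\gamma_k$ with $k>j$ sum to $e^{-y}\sum_{k\ge j}y^k/k!\le\min\{1,y^j\}$. Using $\log u\le u-1$ and (5),
$$\log\prod_{k>j}\mathbb EW_k^{2j}\le\int_0^N\big(\omega(\sqrt y)^{2j}-1\big)\min\{1,y^j\}\,dy\le j\theta^2\log N+C.$$
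Finally, $t^{2j}N^{j\theta^2}=\epsilon^{2j}$. ∎

For the rest of this section, $t$ lies in window $j$ and $n=j$. Take $\ell=Kr$ with $K\ge1$ fixed. For large $N$, Proposition 4.6 and (3) give
$$\mathbb P\big(\text{some index is not }(Kr,x)\text{-shielded}\big)\le Cx^{-2j}K^{-q_j}+CK^{j^2+3j}r^{2j+2}. \tag{8}$$
This is as small as we wish if we choose first $K$ and then $N$ large. By Lemma 4.5, for every $\delta$ there is $C_0$ such that, for large $N$,
$$\mathbb P\big(d(X+tE,X)\le C_0r\big)\ge1-\delta. \tag{9}$$

### 4.5 Step 3: a critical cluster exists

Put $a(s)=\theta^2/(1+s)^2$ and $f(s)=-\log\mathbb E(1+a(s)\xi_1)^{-1}$. Since $(1+a)^{-1}\le\mathbb E(1+a\xi_1)^{-1}\le1-a+2a^2$,
$$\max\{0,\,a-2a^2\}\le f\le a. \tag{10}$$

**Lemma 4.7 (Critical cluster).** For every $\delta$ there is $K$ such that the following holds for large $N$ with probability at least $1-\delta$. There are distinct eigenvalues $w_1,\dots,w_j$ of $X$ with
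$$|w_k-w_1|\le Kr\ \ (k<j),\qquad |w_j-w_1|\le K\rho,$$
$$\Phi:=\sum_{z_k\notin\{w_1,\dots,w_j\}}f(|z_k-w_1|)\ \ge\ \theta^2\log N-K.$$

*Proof.* Constants in this proof do not depend on $K\ge1$. Take $N$ so large that $Kr\le1$, and put $\rho'=\min\{K\rho,1\}$. Let $Y$ count the ordered tuples of distinct eigenvalues with
$$|w_1|\le\sqrt N/2,\qquad |w_k-w_1|\le Kr\ \ (k<j),\qquad |w_j-w_1|\le\rho'.$$

**First moment.** Replace $\mathsf K_N$ by $\mathsf K_\infty$, translate $w_1$ to $0$, and use $\mathsf K_\infty\succeq\mathsf K_j$. On these tuples this gives
$$\varrho_j\ge c\prod_{a<b}|w_a-w_b|^2-Ce^{-cN}.$$
The squared modulus of a monic polynomial of degree $j-1$ has integral at least $\pi\rho'^{2j}/j$ over any disc of radius $\rho'$. Use this to integrate out $w_j$, then rescale $w_2-w_1,\dots,w_{j-1}-w_1$ by $Kr$. We obtain
$$\mathbb EY\ge cN(Kr)^{j^2-j-2}\rho'^{\,2j}-o(1)\ge cK^4-o(1).$$
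For $j\ge3$, the last step uses (3), $\rho'\ge\rho$ and $j^2-j-2\ge4$. For $j=2$ we have $\rho=N^{-1/4}$, so $\rho'=K\rho$ for large $N$.

**Second moment.** By (F1), pairs of disjoint tuples contribute at most $(\mathbb EY)^2$ to $\mathbb EY^2$. A tuple that meets a given one lies within distance $3$ of the given tuple's first point. There are at most $(j+\nu)^j$ such tuples, where $\nu$ counts the other eigenvalues in that disc. Under the reduced Palm law, the $k$-th factorial moment of $\nu$ is at most $9^k$. Hence $\operatorname{Var}Y\le C\,\mathbb EY$, and $\mathbb P(Y<\mathbb EY/2)\le CK^{-4}$.

**The remaining eigenvalues.** Work under the reduced Palm law at any counted tuple. By (F1), (F2) and (10), $\Phi$ has variance at most $C$ and mean at least
$$\int_{|w-w_1|\le\sqrt N/4}f(|w-w_1|)\,\mathsf K_N(w,w)\,d^2w-j\theta^2\ \ge\ \theta^2\log N-C.$$
For large $K$, Chebyshev's inequality bounds the expected number of counted tuples violating the condition on $\Phi$ by $CK^{-2}\mathbb EY$. With probability at least $1-CK^{-2}$ there are fewer than $\mathbb EY/2$ of them. A suitable tuple therefore exists with probability at least $1-CK^{-2}-CK^{-4}$. ∎

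### 4.6 Step 4: the cluster moves

*Proof of Theorem 4.2.* The upper bound follows from (9) and the triangle inequality.

For the lower bound, write $X_a=X+tE_a$, let $D_a$ be the corresponding determinant ratios, and put
$$\phi(\zeta)=\frac{D_1(\zeta)}{D_2(\zeta)}=\frac{\det(\zeta-X_1)}{\det(\zeta-X_2)}.$$
We will find a point where $\phi$ is bounded away from $1$, inside a circle on which $\phi$ is much closer to $1$. We then show that this is impossible if the two spectra nearly coincide.

**Choice of the point.** Put $x_1=\delta/(8L^2)$. Take $K$ from Lemma 4.7 and $C_0$ from (9). By (8), choose $K_1\ge2j(C_0+1)$ so that, for large $N$, each of the following has probability at least $1-\delta$:

- a critical cluster exists;
- $d(X_2,X)\le C_0r$;
- every index is $(K_1r,x_1)$-shielded for both $E_1$ and $E_2$.

Select a cluster by a rule depending only on $z$, and let $w_1=z_i$. If $i$ is uncrowded at scale $K_1r$, let $w$ be the rightmost point of $\Gamma_i(K_1r)$. Then $w$ depends only on $z$, and $|w-w_1|<2K_1r\le1$ for large $N$.

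**The resolvent is large at $w$.** Condition on $z$. Split the product in Lemma 4.4 as $\Pi_1\Pi_2$, where $\Pi_1$ contains the $j$ cluster factors. Since $r\le\rho$,
$$\prod_{k\le j}|w-w_k|\le(K+2K_1)^jr^{j-1}\rho=(K+2K_1)^j\epsilon.$$
So $\Pi_1$ is at least $c\epsilon^{-2}$ times a product of $j$ independent exponentials.

For the other factors, $|w-z_k|\le1+|z_k-w_1|$. Hence $\mathbb E[\Pi_2^{-1}\mid z]\le e^{-\Phi}\le e^KN^{-\theta^2}$. Outside probability $2\delta$ we therefore have
$$1+\theta^2\|R(w)g\|^2\ge c\epsilon^{-2}N^{\theta^2}=ct^{-2}.$$
Outside a further probability $\delta$, we have $\|R(w)g\|^2\le\|R(w)\|_F^2/\delta$. Since $t\to0$, it follows that $\eta(w)\ge c$, with $c>0$ depending only on $\theta,L,j,\delta$.

**The determinants differ at $w$.** Condition on $(z,X)$ with $\eta=\eta(w)\le x_1$. The variable $t\operatorname{tr}(R(w)(E_1-E_2))$ is a centred complex Gaussian with standard deviation $t\|SR(w)\|_F\ge\eta/L^2$. Outside probability $\delta$, its modulus is at least $\sqrt\delta\,\eta/L^2$. Outside probability $2\delta$, both remainders in Lemma 4.3 are at most $2\eta^2/\sqrt\delta$. Then
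$$|D_1(w)-D_2(w)|\ge\frac{\sqrt\delta\,\eta}{L^2}-\frac{4\eta^2}{\sqrt\delta}\ge\frac{\sqrt\delta\,\eta}{2L^2}.$$
Shielding gives $|D_2(w)|\le2$. Thus, for a constant $c_1\in(0,1]$,
$$|\phi(w)-1|\ge c_1. \tag{11}$$

**The outer circle.** Put $x=c_1/20$. By (8), choose $K_2\ge2K_1$ so that, outside probability $\delta$, every index is $(K_2r,x)$-shielded for both perturbations. The circle $\Gamma=\Gamma_i(K_2r)$ encloses $w$, and $|\phi-1|\le2x/(1-x)\le3x$ on $\Gamma$.

Every eigenvalue of $X$ is at distance at least $K_1r/(2j)\ge(C_0+1)r$ from $\Gamma\cup\{w\}$. So every eigenvalue $\mu_k$ of $X_2$ is at distance at least $r$ from this set. The same matching shows that $X_2$ and $X$ have equally many eigenvalues inside $\Gamma$, hence at most $j$.

**Conclusion.** Define $c_2>0$ by $(1+c_2)^j=1+x$. Suppose the eigenvalues $\mu_k'$ of $X_1$ could be labelled so that $|\mu_k'-\mu_k|\le c_2r$ for all $k$. Write
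$$\phi(\zeta)=\prod_k\frac{\zeta-\mu'_k}{\zeta-\mu_k}=\phi_{\rm in}(\zeta)\,\phi_{\rm out}(\zeta),$$
according to whether $\mu_k$ lies inside or outside $\Gamma$. Then $|\phi_{\rm in}-1|\le x$ on $\Gamma\cup\{w\}$. Hence $|\phi_{\rm out}-1|\le4x/(1-x)\le5x$ on $\Gamma$.

The function $\phi_{\rm out}$ is holomorphic on the closed disc, so the maximum principle gives the same bound at $w$. Therefore
$$|\phi(w)-1|\le(1+x)(1+5x)-1\le7x<c_1,$$
contradicting (11). So $d(X_1,X_2)>c_2r$ outside a set of probability at most $10\delta$. Rescaling $\delta$ completes the proof. ∎

### 4.7 Proof of Theorem 4.1

Only finitely many windows meet $\{b\ge b_0\}$, so we may fix one. Use the representation (1). For part 1, apply Theorem 4.2 with $E_1=GS$ and $E_2=0$. For part 2, take $E_a=G_aS_a$ with $G_1,G_2$ independent. Their difference has the law of $G(S_1^2+S_2^2)^{1/2}$, so Theorem 4.2 applies again. Divide by $\sqrt N$. ∎

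## 5 Optimality of the Cascade

One might hope to remove the shallow exponents by shrinkage or by treating clusters separately. For Ginibre realisations this is impossible.

**Theorem 5.1 (No estimator does better).** Take $\theta=1$ in the setting of Theorem 4.1. There are $c>0$ and $N_0$, depending only on $L,b_0,\delta$, such that for $N\ge N_0$ every estimator $\tilde A$ satisfies
$$\mathbb P\big(d(\tilde A,A)\le c\,\mathfrak r\big)\le\delta.$$
This holds even if the estimator knows $B$, $\sigma$ and the law of $A$.

*Proof.* Let $\Psi$ be the matrix with columns $\Psi(x_i)$. Given the data and $B$, the rows of $X$ are independent Gaussians with covariance
$$P=\big(I+t^{-2}\Psi\Psi^*/M\big)^{-1}.$$
The posterior mean has the law of $G(I-P)^{1/2}$. For large $N$ we have $tL\le\frac12$, and then $\frac{t^2}{2L^2}I\preceq P\preceq t^2L^2I$.

Let $X_1',X_2'$ be conditionally independent draws from the posterior, and put $\alpha=(1-t^2L^2)^{1/2}$. Comparing covariances shows that their joint law is that of
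$$\alpha X_0+G_0(t^2L^2I-P)^{1/2}+G_aP^{1/2},\qquad a=1,2,$$
where $X_0,G_0,G_1,G_2$ are independent Ginibre matrices.

Thus $X_a'/\alpha=X_0+tE_a$, where each $E_a$ has the law of $(L/\alpha)G$. The difference $E_1-E_2$ has the law of $GS$ with $S=(2P)^{1/2}/(\alpha t)\succeq L^{-1}I$. Theorem 4.2, with $2L$ in place of $L$, gives $c>0$ such that
$$\mathbb P\big(d(X_1',X_2')\le2cr\big)\le\delta^2.$$

Let $H$ be the posterior probability that $d(\sqrt N\tilde A,X)\le cr$. If both draws are this close to the estimate, they are within $2cr$ of each other. Hence $(\mathbb EH)^2\le\mathbb EH^2\le\delta^2$. ∎

## 6 Implications for Koopman Spectral Analysis

### 6.1 Shallow slopes need no misspecification

**Corollary 6.1 (Observed slope).** In the setting of Theorem 4.1, let $M\sim M_*N^b$ and $M'\sim M_*N^{b'}$, with $b<b'$ fixed in window $j$. As $N\to\infty$, the log–log slope of the split-half distance between $M$ and $M'$ converges in probability to $-j/(j^2-j+2)$.

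*Proof.* At each sample size, $\log d-\log\mathfrak r$ is bounded in probability, while $\log(M'/M)\to\infty$. ∎

Shallow slopes thus arise with a correct linear model, independent Gaussian noise and a perfectly conditioned design. The slope depends on $\log(M/M_*)/\log N$. Since the windows widen with $N$, dividing $M$ by an $N$-dependent threshold does not collapse these slopes onto one curve.

### 6.2 The cascade comes from rare eigenvalues

**Proposition 6.2 (Mean error).** In the setting of Theorem 4.1, with probability at least $1-\delta$, a single matching has maximum error at most $C\mathfrak r$ and mean error at most $C\sigma N^{\theta^2/2}M^{-1/2}$.

*Proof.* Work in window $j$ with $n=j$ and $x=\frac12$. Let $\ell_k=2^k\epsilon$, and let $k_0$ be the first $k\ge0$ with $\ell_k\ge Kr$. Then $\ell_{k_0}\le2Kr$. For large $K$ and then large $N$, (8) shows that all indices are shielded at scale $\ell_{k_0}$ with probability at least $1-\delta/2$. On this event, the smallest scale $\ell_k$ at which $i$ is shielded is at most
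$$\epsilon+\sum_{k<k_0}\ell_k\mathbf 1\{i\text{ is not shielded at scale }\ell_k\}.$$
Apply Proposition 4.6 with the pair $(2,j)$ in place of $(j,n)$. The expected average of this expression over $i$ is at most
$$\epsilon+C\sum_{k<k_0}\big(\epsilon^4\ell_k^{-3}+\ell_k^{\,j}\big)\le C(\epsilon+r^j)\le C\epsilon,$$
by (3). Use Markov's inequality and Lemma 4.5, and divide by $\sqrt N$. ∎

### 6.3 Non-normality is necessary

**Proposition 6.3 (Normal realisations).** Let $\theta=0$ and $M\ge\sigma^2N^{1+b_0}$, under Assumptions 1 and 2. For every $\beta>0$, with probability tending to one,
$$d(\hat A,A)\le2\sigma N^\beta M^{-1/2}.$$

*Proof.* We may assume $\beta\le b_0/4$. Then $\ell=tN^\beta\le N^{-b_0/4}$. The bound (4) does not involve $\theta$, so for a large fixed $n$ no index is crowded, with probability tending to one.

On this event every square of side $\ell$ contains at most $n$ eigenvalues. For any $i$ and any $w\in\mathcal N_1$, the $k$-th nearest eigenvalue to $w$ is therefore at distance at least $c\ell\sqrt k$. By normality,
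$$\|R(w)\|_F^2=\sum_k|w-z_k|^{-2}\le C\ell^{-2}\log N.$$
Thus $\bar\eta\le CN^{-\beta}\sqrt{\log N}$. The derivation of (6) holds for any fixed $p\ge2$. Taking $p>1/\beta$, a union bound shows that all indices are $(\ell,\frac12)$-shielded with probability tending to one. Apply Lemma 4.5. ∎

## 7 Discussion

Non-normality and level repulsion play separate roles. Non-normality turns a close group of eigenvalues into a nearly defective block, and its strength sets $M_*$. Repulsion decides how rare such groups are, and so fixes the exponents.

The results have three limitations.

First, they concern a complex Gaussian model at large $N$. The fits in [1] are real and have $N\le128$, where window 3 spans a factor of at most about seven in $M$. Their drift towards shallower slopes as $N$ grows, seen on GPT-2 small and Gemma-2-2B, is in the direction the theorem gives. We do not claim that the measured slopes equal our fractions. The model also does not explain the opposite drift on Qwen3-8B-Base, or the shallow median slope on GPT-2 small.

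Second, optimality over all estimators is proved only at $\theta=1$.

Third, the range $M\le M_*N^{o(1)}$, where the error reaches the mean eigenvalue spacing, is not covered.

It remains open whether real or non-Gaussian ensembles have the same exponents. The tail $K^{-q_j}$ in (8) suggests that $d(\hat A,A)/\mathfrak r$ has a Fréchet limit of shape $q_j$ inside window $j$; we have not proved this.

## 8 Conclusion

For the non-normal realisations studied here, $M^{-1/2}$ is the last of infinitely many power laws followed by the worst eigenvalue error. The exponents are $-j/(j^2-j+2)$, and the split-half distance tracks each of them. For a Ginibre realisation with unit noise, individual eigenvalues become resolvable just beyond $N^2$ samples, but the parametric rate begins only at $N^3$, and no estimator improves on the error in between.
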